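# How Far Connectivity Splitting Can Strengthen the Cutset Model for Survivable Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Balakrishnan, Magnanti, and Mirchandani strengthened the cutset formulation of the survivable network design problem by splitting its edge variables. We study all models of this kind. A *splitting model* attaches any number of variables to each edge, links them by the same homogeneous linear constraints on every edge, and restricts their totals across each cutset by linear constraints that depend only on the cutset's requirement.

For requirements given by node types in $\{0,1,\dots,K\}$, we show that the branch-addition model of these authors is the strongest valid splitting model **if and only if $K\le 4$**. More generally, it is the strongest whenever Steiner nodes are permitted and at most two types exceed 2. Without edge duplication, we construct a splitting model whose linear programming bound exceeds the branch-addition bound by a factor of more than $2-40/K$ on an instance with no nodes of type 1. No valid formulation can gain more than a factor of 2. With edge duplication, no splitting model gains more than $5/3$. Our limits on splitting extend to arbitrary pairwise requirements. We prove the new models valid only for node types.

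## 1. Introduction

Network planners must protect some customers against link failures more than others, and must do so economically. Exact methods for this task, and the analysis of most heuristics, rest on linear programming bounds. It is therefore useful to know how much a given modeling technique can raise these bounds.

An instance of the **survivable network design (SND) problem** consists of an undirected network $G=(N,E)$, edge costs $c_e\ge0$, and an integer *type* $\rho_i\ge0$ for each node. We seek a cheapest design with $r_{ij}=\min\{\rho_i,\rho_j\}$ edge-disjoint paths between every two nodes $i$ and $j$. Nodes of type 0, 1, and at least 2 are *Steiner*, *regular*, and *critical* nodes. With *edge duplication*, a design may contain several copies of an edge.

Balakrishnan, Magnanti, and Mirchandani [2000], henceforth BMM, introduced a family of connectivity-splitting formulations for this problem and for its extension to arbitrary requirements $r_{ij}$. These formulations develop an argument of Goemans and Bertsimas [1993] that treats the bridges of a design separately from its other edges. They improve on the cutset formulation only when regular nodes are present. Could more variables, or a different way of splitting the requirements, do better? Could splitting help when every node is critical?

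This paper answers both questions for the class of all splitting models, defined in Section 2.2. Steiner nodes are permitted throughout.

1. If at most two types exceed 2, no valid splitting model improves on BMM's branch-addition model on any instance (Theorem 2).
2. For the types $0,\dots,5$, a model with two additional variables per edge does improve on it (Theorem 7).
3. For the types $0,\dots,K$ and no edge duplication, the largest possible improvement factor lies between $2-40/K$ and $2$ (Theorem 9). With duplication it is at most $5/3$ (Theorem 3).

The improvements come from parity. A path between two nodes outside a set crosses the set's cutset an even number of times. Hence the edge-disjoint paths serving one outside node leave a spare edge in every odd cutset that they need not cross. A bridge is the simplest example. The difficulty is that different nodes may leave different edges spare, and Lemma 5 resolves it.

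Earlier work has strengthened the cutset model by other means. Magnanti and Raghavan [1999] direct the edges, and Balakrishnan, Mirchandani, and Natarajan [2009] add variables that upgrade connectivity requirements. For a uniform odd requirement, Chopra [1994] and Didi Biha and Mahjoub [1996] exploit parity through inequalities on partitions with many parts; see the survey by Kerivin and Mahjoub [2005]. We do not compare our models with these approaches. Lemma 5 is related to the classical fact that minimum cuts of odd size do not cross (Dinitz, Karzanov, and Lomonosov [1976]), but it concerns cuts of different sizes, which can cross. BMM compared members of their own family. We know of no earlier limit on splitting in general, and of no earlier splitting model that gains without regular nodes.

Section 2 defines splitting models and establishes their limits. Section 3 develops the stronger models and the examples.

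## 2. Splitting models and their limits

Let $Q$ be a finite set of permitted types, with $0\in Q$. In each instance we fix a *root* $r$ of largest type and represent a cutset $\delta(S)$ by its side $S\subseteq N\setminus\{r\}$. The requirement across the cutset is then $\rho(S)=\max_{i\in S}\rho_i$, which we call the *type* of $S$. For any edge quantity $g$, we write $g(S)=\sum_{e\in\delta(S)}g_e$.

The variable $u_e$ counts the copies of edge $e$ in the design. Every model below minimizes $\sum_e c_eu_e$ subject to $u\ge0$, and also to $u\le1$ when duplication is forbidden. We let $L_M$ denote the linear programming value of model $M$, and $Z$ the cost of an optimal design.

### 2.1 Cutset and branch-addition formulations

**Problem [CUT]:**
$$u(S)\ge\rho(S)\quad\text{for all }S. \tag{2.1}$$

**Problem [BRANCH]:** $u=b+y$ with $b,y\ge0$, and
$$b(S)+\tfrac12y(S)\ge1\quad\text{if }\rho(S)=1, \tag{2.2}$$
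$$y(S)\ge\rho(S)\quad\text{if }\rho(S)\ge2. \tag{2.3}$$

A feasible design satisfies [BRANCH] when $b$ marks its bridges and $y$ counts its other edges. Clearly $L_{CUT}\le L_{BRANCH}$, with equality when there are no regular nodes. Jain [2001] proved that $Z\le2L_{CUT}$, with or without duplication.

The following example explains why our benchmark is [BRANCH] and not BMM's connectivity-halving model [DIV(2)].

**Example 1.** Consider a unit-cost triangle with duplication, with nodes $s,t$ of type 2 and a regular node $v$. In BMM's notation, $x\equiv\frac12$ and $y_{st}=1$ give a solution of [DIV(2)] costing $5/2$. Every solution of [BRANCH] costs at least
$$\tfrac12\big[y(\{s\})+y(\{t\})\big]+\big[b(\{v\})+\tfrac12y(\{v\})\big]\ge3.$$
The same sum gives $L_{DIV(\delta)}\ge3-2/\delta$. Thus Proposition 4 of BMM's working paper, which equates these models for all $\delta\ge2$, does not hold. We do not use it. ♦

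### 2.2 General splitting models

A **splitting model** $M$ for $Q$ consists of a dimension $m$, a polyhedral cone $W\subseteq\mathbb R^m$, and a polyhedron $C_q\subseteq\mathbb R^m$ for each $q\in Q$. These data do not depend on the instance. Each edge has a vector of variables $\xi_e$ whose first coordinate is $u_e$.

**Problem [$M$]:**
$$\xi_e\in W\quad\text{for all }e,\qquad \xi(S)\in C_{\rho(S)}\quad\text{for all }S. \tag{2.4}$$

The model is *valid for $Q$* if, in every instance with types in $Q$, every feasible design $u$ extends to a solution of (2.4). Validity implies
$$L_M\le Z\le2L_{CUT}\le2L_{BRANCH}. \tag{2.5}$$

This class contains [CUT], [BRANCH], and all of BMM's models [CCS$(\mu,\Phi)$], apart from their bounds $b\le1$, which do not affect the optimal value. Two valid splitting models can be combined into one by letting them share $u$. So we can always add the constraints of [BRANCH] to a new model.

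### 2.3 Tightness of the branch-addition formulation

To limit an unknown model, we apply it to one specially built integer design and average the variables that it assigns to the edges.

A *tiled network* is an instance $D$ with types in $Q$ that has two properties:

- The full edge set of $D$ is a feasible design.
- For each $q\in Q$, there is a family $\mathcal S_q$ of sets of type $q$ whose cutsets partition the edges of $D$.

Let $s_q$ be the average size of the cutsets of $\mathcal S_q$. We also require $s_q=2$ for $q\le1$.

**Lemma 1.**
*Let $M$ be a splitting model valid for $Q$, and let $D$ be a tiled network. In any instance with types in $Q$, suppose that $b,y\ge0$ satisfy (2.2), and that $y(S)\ge s_q$ for every set $S$ of type $q\ge2$. Then $u=b+y$ extends to a solution of (2.4).*

**Proof:**
We first build a test instance. Attach a pendant path $r,s,v$ to the root of $D$. Node $s$ has type 0. Node $v$ has type 1 if $1\in Q$, and type 0 otherwise. Take at least $3+\sum_eu_e$ copies of this network, identify their roots, and add an isolated Steiner node $o$.

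Selecting every edge once is feasible in the test instance. By validity, its edges have vectors that satisfy (2.4) and have first coordinate 1. Let $\beta$ be the average of these vectors over the pendant edges, and $\gamma$ their average over all other edges.

In the given instance, set $\xi_e=b_e\beta+y_e\gamma$. This vector lies in $W$ and has first coordinate $u_e$. For a set $S$ of type $q$, we must show that
$$b(S)\beta+y(S)\gamma\in C_q.$$
Since $C_q$ is convex, it suffices to find a random set of type exactly $q$ in the test instance whose cutset has this expected total.

In a uniformly random copy, we have the following pieces.

| Piece | Type | Expected cutset total |
|---|---|---|
| uniform member of $\mathcal S_p$, for $p\in Q$ | $p$ | $s_p\gamma$ |
| $\{s\}$ | 0 | $2\beta$ |
| $\{v\}$ or $\{s,v\}$, equally likely (if $1\in Q$) | 1 | $\beta$ |

If we place several pieces in distinct, uniformly chosen copies, the cutset of their union is the disjoint union of their cutsets. The expected totals therefore add.

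Choose one main piece as follows.

- If $q\ge2$, take a member of $\mathcal S_q$.
- If $q=1$, take the last piece in the table with probability $\min\{b(S),1\}$, and a member of $\mathcal S_1$ otherwise.
- If $q=0$, take $\{o\}$.

By the hypotheses, the expected total still missing is $b'\beta+y'\gamma$ with $0\le b'\le b(S)$ and $0\le y'\le y(S)$. Add $b'/2$ pieces $\{s\}$ and $y'/2$ members of $\mathcal S_0$, rounding both numbers up or down at random so as to preserve their means. There are enough copies for all the pieces. Their union has type $q$ and the required expected total. ♦

We build tiled networks from *cables*, which resemble the recursive diamond graphs of Imase and Waxman [1991]. Fix positive integer widths $\omega_{-1},\omega_0,\omega_1,\dots$, each dividing the next, with $\omega_q=1$ for $q\le2$.

A $(-1)$-cable is an edge. To form a $q$-cable, take two bundles, each consisting of $\omega_q/\omega_{q-1}$ parallel $(q-1)$-cables with common ends. Join the bundles in series at a *center* of type $q$.

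A $q$-cable is the union of $\omega_q$ edge-disjoint end-to-end paths of length $2^{q+1}$, all passing through the center. The balls of radius $0,\dots,2^q-1$ about the center have type $q$. Their cutsets have $2\omega_q$ edges each and partition the edges of the cable.

**Theorem 2.**
*Suppose that $0\in Q$ and at most two members of $Q$ exceed 2. Then, with or without edge duplication, every splitting model $M$ valid for $Q$ satisfies $L_M\le L_{BRANCH}$ on every instance with types in $Q$.*

**Proof:**
Choose $3\le p<p'$ with $Q\subseteq\{0,1,2,p,p'\}$. Take the complete bipartite graph $K_{p,p'}$, give each node its degree as its type, and choose a root of degree $p'$. Replace each edge by a 2-cable, which is a path of eight edges.

This network is feasible. The bipartite graph is $p$-edge-connected, any two of its nodes of degree $p'$ have $p'$ common neighbors, and its subdivision is 2-edge-connected.

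For $q\le2$, the balls in the $q$-cables give $\mathcal S_q$, with $s_q=2$. For $q\in\{p,p'\}$, take the balls of radius $0,\dots,7$ about the nodes of degree $q$, replacing each ball about the root by its complement. These sets have type $q$. Every edge of $K_{p,p'}$ has exactly one end of degree $q$, so their cutsets partition the edges, and $s_q=q$.

Finally, reset the types outside $Q$ to 0 and give the root type $\max Q$. This does not affect $\mathcal S_q$ for $q\in Q$. By Lemma 1, the vector $u$ of every solution of [BRANCH] extends to a solution of [$M$]. ♦

**Theorem 3.**
*With edge duplication, for any $Q$ containing 0, every splitting model $M$ valid for $Q$ satisfies $L_M\le\frac53L_{BRANCH}$ on every instance with types in $Q$.*

**Proof:**
Let $K=\max(Q\cup\{2\})$. Let $a_q$ and $a'_q$ be the smallest numbers that are at least $q$ in the lists $2,4,8,16,\dots$ and $2,6,12,24,\dots$, respectively. Build one $K$-cable with $2\omega_q=a_q$ and another with $2\omega_q=a'_q$.

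Take copies of these two cables so that their total edge counts are in the ratio $2:3$, and identify all their ends with the root. The network is feasible, because a center of type $q$ has $2\omega_q\ge q$ edge-disjoint paths to the root. After resetting types as before, the balls give a tiled network with
$$\frac1{s_q}=\frac{2}{5a_q}+\frac{3}{5a'_q}.$$

For $q\le2$ we have $s_q=2$. For $q\ge3$, there is a $t\in\{1,2,4,\dots\}$ for which one of two cases holds:

- $(a_q,a'_q)=(4t,6t)$ and $q\ge3t$, so that $s_q=5t$;
- $(a_q,a'_q)=(8t,6t)$ and $q>4t$, so that $s_q=20t/3$.

In both cases $s_q\le5q/3$. Apply Lemma 1 to $(b,\frac53y)$, where $(b,y)$ is optimal for [BRANCH]. ♦

Both theorems extend to arbitrary requirements $r_{ij}\in Q$, with $\rho(S)$ read as the largest requirement across the cutset. A model valid for all such requirements is valid on our test instances, and Lemma 1 uses nothing about the given instance except its cutset requirements.

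## 3. Stronger models for odd requirements

### 3.1 Preliminaries

Fix a feasible design $H$, viewed as a multigraph. Let $d(S)$ be the number of its edges in $\delta(S)$, and $d(A,B)$ the number joining $A$ to $B$. A set $S$ is *tight* if $d(S)=\rho(S)\ge1$. A *leader* of $S$ is a node of $S$ of type $\rho(S)$. A subgraph *serves* a node $i\ne r$ if it has $\rho_i$ edge-disjoint paths from $i$ to $r$.

We use the standard identities
$$d(A)+d(B)=d(A\cap B)+d(A\cup B)+2d(A\setminus B,\,B\setminus A), \tag{3.1}$$
$$d(A)+d(B)=d(A\setminus B)+d(B\setminus A)+2d(A\cap B,\,N\setminus(A\cup B)). \tag{3.2}$$
For tight sets $A,B$ with leaders $a,b$, they give the usual uncrossing rules.

- **(U1)** If $a\in B$, then $A\cap B$ and $A\cup B$ are tight, with leaders $a$ and $b$ respectively.
- **(U2)** If $a\notin B$ and $b\notin A$, then $A\setminus B$ and $B\setminus A$ are tight, with leaders $a$ and $b$ respectively. Moreover, no edge joins $A\cap B$ to $N\setminus(A\cup B)$.

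For sets of type greater than $q$, the same rules hold in any subgraph that serves all nodes of type greater than $q$.

Each edge has two *arcs*, one in each direction. An arc leaving a tight set $T$ is *private* if it leaves no tight set of larger type. A *parent* of $T$ is an inclusion-minimal set among the tight sets that contain $T$ and have larger type.

**Lemma 4.**
*Let $T$ be a tight set of type $q$.*

*(a) An arc leaving $T$ is private if and only if it leaves no parent of $T$.*

*(b) $T$ has at most two parents.*

*(c) If $T$ has at most one parent, it has at least $q/2$ private arcs.*

*(d) If $T$ has two parents $X,Y$, then (U2) applies to them, and $d(X\cap Y)$ is even and at most $d(X)$.*

**Proof:**
(a) Suppose an arc leaves both $T$ and a tight set $X$ of larger type. No leader of $X$ lies in $T$. The edge joins $T\cap X$ to $N\setminus(T\cup X)$, so by (U2) a leader of $T$ lies in $X$. By (U1), $T\cup X$ is tight. It therefore contains a parent, and the arc leaves that parent. The converse is immediate.

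(b) No leader of one parent lies in another parent, since their intersection would then be tight by (U1), contradicting minimality. Three parents $X_1,X_2,X_3$ would satisfy the standard inequality
$$\sum_id(X_i)\ \ge\ d(X_1\cap X_2\cap X_3)+\sum_id\Big(X_i\setminus\bigcup_{j\ne i}X_j\Big).$$
(The four sets on the right are disjoint. An edge leaving one of them is counted on the left, and an edge joining two of them is counted there twice.) The right side is at least $q+\sum_i\rho(X_i)$, while the left side equals $\sum_i\rho(X_i)$. This is a contradiction.

(c) With no parent, all $q$ arcs are private. Otherwise let $P$ be the intersection of the parents. By (a), the number of private arcs is
$$d(T,P\setminus T)=\tfrac12\big[q+d(P\setminus T)-d(P)\big]. \tag{3.3}$$
If $P$ is the only parent, then $P\setminus T$ contains its leader, so $d(P\setminus T)\ge d(P)$.

(d) We saw in (b) that (U2) applies. Put $P=X\cap Y$. Every edge of $\delta(P)$ goes to $X\setminus Y$ or to $Y\setminus X$. Since $d(X)=d(X\setminus Y)$, equally many go to each, so $d(P)$ is even. Finally, (3.1) and $d(X\cup Y)\ge\rho(Y)=d(Y)$ give $d(P)\le d(X)$. ♦

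The next lemma says that an odd tight set has many private arcs unless the nodes of larger type can all do without one of its edges.

**Lemma 5.**
*Suppose all types are at most $2k+1$, and let $T$ be a tight set of odd type $q\le2k-1$. Let $F$ be a subgraph of $H$ that serves all nodes of type greater than $q$ and contains all $q$ edges of $\delta(T)$. Suppose that deleting any one of these edges from $F$ leaves some node of type greater than $q$ unserved. Then $T$ has at least $q+1-k$ private arcs in $H$.*

**Proof:**
If $T$ has at most one parent, Lemma 4(c) gives at least $(q+1)/2\ge q+1-k$ private arcs.

Suppose $T$ has parents $X,Y$. Put $P=X\cap Y$ and $X'=X\setminus Y$, and let $x\in X'$ be a leader of $X$. We claim that $P$ contains a node of type greater than $q$.

Take $\rho_x$ edge-disjoint paths from $x$ to $r$ in $F$. Since $d(X)=d(X')=\rho_x$, both $X$ and $X'$ are tight in $F$, and the paths use every edge of $H$ in $\delta(X)\cup\delta(X')\supseteq\delta(P)$.

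Neither $x$ nor $r$ lies in $T$, so each path crosses $\delta(T)$ an even number of times. As $q$ is odd, some edge $e\in\delta(T)$ lies on none of the paths. This edge has an end in $T\subseteq P$ and is not in $\delta(P)$. Hence both its ends lie in $P$.

By hypothesis, $e\in\delta(B)$ for some set $B$ of type greater than $q$ that is tight in $F$. Let $b$ be a leader of $B$, and suppose $b\notin P$. In each of the following cases we obtain a set that is tight in $F$ and has leader $x$.

- If $x\in B$, take $X\cap B$, by (U1).
- If $x\notin B$ and $b\notin X$, take $X\setminus B$, by (U2).
- If $b\in X'$, then $B\cap X$ is tight with leader $b$, by (U1). Take $(B\cap X)\cup X'$, by (U1) again.

The resulting set meets $P$ in $P\cap B$ or in $P\setminus B$, so its cutset contains $e$. But this cutset has only $\rho_x$ edges in $F$, and the paths must use all of them. This contradiction proves the claim.

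It follows that $d(P\setminus T)\ge q+1$. Lemma 4(d) gives $d(P)\le2k$. By (3.3), the number of private arcs is an integer that is at least $q-k+\frac12$. ♦

Three remarks apply to both models below.

First, each model adds constraints only for sets up to some type. To prove validity, we may lower all larger types to that value. The design stays feasible, and the sets concerned keep their types.

Second, each cutset constraint is a lower bound on a sum of nonnegative edge weights. We can separate the constraints of type $q$ by computing, for each nonroot node of type $q$, a minimum cut between that node and the root together with all nodes of larger type. Both linear programs are therefore solvable in time polynomial in the input size and the largest type in the model.

Third, our examples without duplication use parallel edges. To obtain simple graphs, subdivide each edge $(i,j)$ by a Steiner node, put its cost on the half at $i$, and keep the new node on the side of $j$ in every cutset used in the proofs.

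### 3.2 Connectivity types up to five

**Problem [FIVE]:** the constraints (2.1), and
$$a_e+g_e\le u_e,\qquad a_e,g_e\ge0\quad\text{for all }e,$$
$$2u(S)+2g(S)+a(S)\ge8\quad\text{if }\rho(S)=3, \tag{3.4}$$
$$3u(S)-a(S)\ge10\quad\text{if }\rho(S)=4, \tag{3.5}$$
$$6u(S)-g(S)\ge30\quad\text{if }\rho(S)=5. \tag{3.6}$$

**Proposition 6.**
*For node-type requirements, [FIVE] is a valid splitting model, with or without edge duplication.*

**Proof:**
Assume all types are at most 5, and fix a feasible design. Call one of its edges *idle* if neither arc leaves a tight set of type 5. Call it *one-way* if one arc leaves a tight set of type 5 and the opposite arc leaves no tight set of type 4 or 5. Let $g_e$ and $a_e$ count the idle and one-way copies of $e$.

Constraints (3.4)–(3.6) hold whenever $u(S)\ge\rho(S)+1$, because $0\le a,g\le u$. So let $S$ be tight.

*Type 5.* No edge of $\delta(S)$ is idle, so (3.6) holds.

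*Type 4.* We need $a(S)\le2$. On a one-way edge of $\delta(S)$, the arc leaving $S$ must be the arc that leaves a tight set of type 5. It is therefore not private. If $S$ has at most one parent, Lemma 4(c) allows at most two such arcs.

Suppose $S$ has two parents $X,Y$. A nonprivate arc leaves one of them, say $X$. By Lemma 4(d), it enters the tight set $Y\setminus X$, which has type 5. The opposite arc leaves that set, so the edge is not one-way. Thus $a(S)=0$.

*Type 3.* If $\delta(S)$ contains an idle edge, (3.4) holds. Otherwise each of its edges lies in a tight cutset of type 5. Lemma 5, with $F=H$ and $k=2$, then gives two private arcs. Their edges are one-way, so $a(S)\ge2$. ♦

**Example 2.** The network has a root $r$ of type 5 and two nodes $w_1,w_2$ of type 3. For $i=1,2,3$, it has nodes $s_i,t_i,v_i$ of types $5,4,3$ and the following edges, shown with a fractional solution $\bar u$.

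| Edge | $rs_i$ | $s_iv_i$ | $v_it_i$ | $s_it_i$ | $t_iw_1$ | $t_iw_2$ |
|---|---|---|---|---|---|---|
| $\bar u$ | 3 | 3/2 | 3/2 | 1/2 | 1 | 1 |

If duplication is forbidden, provide $\lceil\bar u_e\rceil$ parallel copies of each edge $e$ and divide $\bar u_e$ among them.

To see that $\bar u$ satisfies (2.1), we route flow to the root. Node $t_i$ can send two units through $w_1$ and $w_2$ to another node $t_j$, and from there through $s_j$ to $r$. Call this its outer route.

- Node $t_i$ uses its outer route and sends two more units through $s_i$.
- Node $s_i$ sends three units directly and two through $t_i$ and the outer route.
- Node $v_i$ sends $3/2$ through $s_i$ and $3/2$ through $t_i$ and the outer route.
- Each of $w_1,w_2$ sends one unit through every $t_i$.

Now list the following sets, for $i=1,2,3$:

- five of type 3: $\{v_i\}$, $\{w_1\}$, $\{w_2\}$;
- six of type 4: $\{t_i\}$, $\{t_i,v_i\}$;
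- nine of type 5: $\{s_i\}$, $\{s_i,v_i\}$, $\{s_i,v_i,t_i\}$.

Let $c_e$ be the number of listed sets whose cutsets contain $e$. A solution of (2.1) then costs at least $15+24+45=84$, with equality exactly when $u(S)=\rho(S)$ for all listed sets. The solution $\bar u$ attains this value. There are no regular nodes, so $L_{BRANCH}=L_{CUT}=84$.

Suppose a solution of [FIVE] costs 84. Every edge lies in a listed cutset of type 5, so (3.6) forces $g=0$. Then $a(S)\ge2$ for the listed sets of type 3, and $a(S)\le2$ for those of type 4. The six cutsets of type 4 contain each edge at a node $v_i$ once, and each edge at $w_1$ or $w_2$ twice. Hence
$$12\ \ge\ \sum_ia(\{v_i\})+2a(\{w_1\})+2a(\{w_2\})\ \ge\ 14,$$
a contradiction. Therefore $L_{FIVE}>84$. ♦

Theorem 2, Proposition 6, and Example 2 establish the following result.

**Theorem 7.**
*Consider node-type requirements with $Q=\{0,\dots,K\}$, with or without edge duplication. The inequality $L_M\le L_{BRANCH}$ holds for all valid splitting models $M$ and all instances if and only if $K\le4$.*

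### 3.3 Many connectivity types

Fix $k\ge2$. Let $J$ be the set of odd integers $q$ with $k\le q\le2k-1$, and put $\pi_q=q+1-k$, so that $1\le\pi_q\le k$. The next model uses variables $f$ to reserve edges for the nodes of type $2k+1$. It uses variables $z^q$ to raise each requirement $q\in J$ to the next even number.

**Problem [ODD]:** the constraints (2.1), and
$$kf_e+\sum_{q\in J}z^q_e\le(k+2)u_e,\qquad f_e,z_e^q\ge0\quad\text{for all }e, \tag{3.7}$$
$$f(S)\ge2k+1\quad\text{if }\rho(S)=2k+1, \tag{3.8}$$
$$u(S)+z^q(S)/\pi_q\ge q+1\quad\text{if }\rho(S)=q\in J. \tag{3.9}$$

**Proposition 8.**
*For node-type requirements, [ODD] is a valid splitting model, with or without edge duplication.*

**Proof:**
Assume all types are at most $2k+1$, and let $F_0=H$ be a feasible design. For $q=1,\dots,2k$, choose an edge-minimal subgraph $F_q$ of $F_{q-1}$ that serves all nodes of type greater than $q$. Define:

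- $f_e$, the number of copies of $e$ in $F_{2k}$;
- $x_e^q$, the number of copies of $e$ in $F_{q-1}\setminus F_q$;
- $p_e^q$, the number of arcs of copies of $e$ for which $q$ is the largest type of a tight set of $H$ that the arc leaves.

Set $z^q=\pi_qx^q+p^q$. Since $f+\sum_qx^q\le u$ and $\sum_qp^q\le2u$, constraint (3.7) holds. Constraint (3.8) holds by the choice of $F_{2k}$.

For (3.9), we need only consider a tight set $S$ of type $q\in J$. The graph $F_{q-1}$ serves a leader of $S$, so it contains all $q$ edges of $\delta(S)$. If one of them is missing from $F_q$, then $x^q(S)\ge1$. Otherwise Lemma 5 applies with $F=F_q$, by minimality, and gives $p^q(S)\ge\pi_q$. In either case $z^q(S)\ge\pi_q$. ♦

The usual fractional solution for an odd requirement places value $\frac12$ around a ring. Our example lets one such ring serve many odd types at once.

**Example 3.** Duplication is forbidden. Place $n=2^k$ nodes $0,\dots,n-1$ on a circle. A node has *height* $j$ if it is an odd multiple of $2^{j-1}$. Node 0 is the root and has height $k$. A node of height $j$ has type $2j+1$.

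The edges form $k+1$ edge-disjoint rings. For $l=1,\dots,k$, ring $R_l$ visits the multiples of $2^{l-1}$ in cyclic order, and its edges cost 0. (Ring $R_k$ is a pair of parallel edges.) Ring $R_0$ visits all nodes in order, and its edges cost 1.

Every ring contains the root, and a node of height $j$ lies on $R_0,\dots,R_j$. Setting $u=\frac12$ on $R_0$ and $u=1$ elsewhere therefore satisfies (2.1). The constraints for the single nodes of height 1 show that this solution is optimal. Hence
$$L_{BRANCH}=L_{CUT}=n/2.$$

To bound $L_{ODD}$, fix $j\in\{1,\dots,k\}$. Consider the intervals $\{i-s,\dots,i+s\}$, where $i\ne0$ has height $j$ and $0\le s<2^{j-1}$. There are $n/2$ such intervals, each of type $2j+1$. Among their cutsets:

- each edge of $R_0$ lies in exactly one;
- each edge of $R_l$ with $1\le l\le j$ lies in exactly $2^{l-1}$;
- no edge of $R_l$ with $l>j$ lies in any.

So the average of any edge quantity $g$ over these cutsets is
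$$g[j]=\frac2n\Big(\sum_{e\in R_0}g_e+\sum_{l=1}^j2^{l-1}\sum_{e\in R_l}g_e\Big).$$
If $g\ge0$, this average is nondecreasing in $j$.

Take any solution of [ODD], and write its cost as $(2-\varepsilon)n/2$. Since $u\le1$ and $R_l$ has $n/2^{l-1}$ edges for $l\ge1$,
$$u[j]\le2j+2-\varepsilon.$$
For $q=2j+1\in J$, averaging (3.9) gives
$$z^q[k]\ge z^q[j]\ge\pi_q\varepsilon.$$
Averaging (3.8) gives $f[k]\ge2k+1$. Therefore (3.7) implies
$$k(2k+1)+\varepsilon\sum_{q\in J}\pi_q\le(k+2)(2k+2-\varepsilon).$$
Since $\sum_{q\in J}\pi_q=k+(k-2)+\cdots\ge k(k+2)/4$, we obtain
$$\varepsilon\le\frac{4(5k+4)}{(k+2)(k+4)}<\frac{20}{k+4}.$$
Thus $L_{ODD}/L_{BRANCH}>2-20/(k+4)$. ♦

**Theorem 9.**
*Consider node-type requirements without edge duplication, with $Q=\{0,\dots,K\}$ and $K\ge5$. There are a valid splitting model $M$ and an instance with only critical nodes for which*
$$L_M>\Big(2-\frac{40}K\Big)L_{BRANCH}\qquad\text{and}\qquad L_M>\Big(1-\frac{20}K\Big)Z.$$
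*No valid model has $L_M>2L_{BRANCH}$ on any instance.*

**Proof:**
Apply Proposition 8 and Example 3 with $k=\lfloor(K-1)/2\rfloor$. Then $k+4>K/2$, which gives the first inequality. Selecting every edge shows that $Z\le n=2L_{BRANCH}$, which gives the second. The last statement is (2.5). ♦

## 4. Conclusions

For low connectivity problems, including all problems with types up to 4, the branch-addition model already gives the best bound that splitting can provide. Improving it requires information beyond undirected cutset totals, such as orientations, node variables, or partitions. With more types, splitting can exploit the parity of critical cutsets. Without edge duplication, it can then close almost all of a factor-two gap on instances where BMM's models close none of it.

These gains do not reduce the worst-case integrality gap when regular nodes are permitted. On a unit-cost cycle of $n$ regular nodes, Theorem 2 gives $L_M\le n/2$ for every valid splitting model, while $Z=n-1$.

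We leave two questions open. The first is whether Theorems 7 and 9 hold for models that must be valid for arbitrary pairwise requirements; our proofs use a common root. The second is the exact limit with edge duplication, where we do not know that $5/3$ is attained.
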